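# Sharp Ranking from Pairwise Comparisons with General Skill Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ranking $n$ players under the Bradley–Terry–Luce (BTL) model, where each pair meets with probability $p$ and then plays $L$ games. Games between players of very different skill carry almost no information, and the known sharp guarantees assume that the skills are bounded or evenly spaced. Chen, Gao and Zhang (2022a) conjectured a formula for the minimax Kendall's tau risk of a general skill profile. We prove it, up to an additive $n^{-\alpha}$ for any fixed $\alpha$, under a sparsity condition that reduces to theirs for evenly spaced skills. Our polynomial-time algorithm, `SC-Borda`, orders each pair asymptotically as well as an oracle that knows all other skills. No bound involves the range of the skills. We also obtain the leading constant of the risk for evenly spaced skills, and the sharp threshold for top-$K$ identification with a general profile.

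## 1 Introduction

The BTL model (Bradley and Terry, 1952; Luce, 1959) is the standard tool for ranking from pairwise outcomes, from game ratings to leaderboards of language models. Player $i$ has a skill $\theta_i$ and beats player $k$ with probability

$$P_{ik}=\sigma(\theta_i-\theta_k),\qquad \sigma(t)=\frac1{1+e^{-t}}.$$

If each pair meets with probability $p$ and plays $L$ games, the Fisher information about $\theta_i$ is $pLd_i$, where

$$d_i=\sum_{k\ne i}\sigma'(\theta_i-\theta_k).$$

Widely spread skills cause trouble for both standard methods. Entrywise analyses of maximum likelihood usually bound $\sigma'$ from below, which costs a factor exponential in the range of the skills. Counting wins avoids this factor, but the count then depends mostly on how many much weaker opponents a player happened to draw.

Chen, Gao and Zhang (2022a) overcame this for evenly spaced skills, $|\theta_i-\theta_j|\asymp\beta|i-j|$, by dividing the players into leagues. In their closing discussion they conjectured that the minimax Kendall's tau risk of a general profile is of order

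$$\frac1n\sum_{i<j}\exp\Big(-(1+o(1))\frac{pL(\theta_i-\theta_j)^2}{2(1/d_i+1/d_j)}\Big).\tag{1.1}$$

They left open how to adapt to an unknown local density of skills. A general profile has two further difficulties. Most of the information about a player can come from a large, distant group. Also, groups can be so far apart that $\theta$ cannot be estimated consistently. This leads to the question:

> *Can one algorithm rank at the optimal rate, with the optimal constant, however the skills are spread?*

We show that it can. Our contributions are as follows.

1. We give an algorithm that estimates the expected win count of each player with Gaussian tails at the Cramér–Rao variance. The guarantee for player $i$ needs only $pd_i\gg\log n$ and assumes nothing else about the profile.
2. We prove matching upper and lower bounds on the probability of inverting each pair. Summing them proves (1.1), with each exponential refined to a Gaussian tail. For skills with spacing $\beta$, the risk in the low-signal regime is $(1+o(1))/\sqrt{\pi pL\beta}$, where only the order was known.
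3. We determine the threshold for exact top-$K$ identification, including its constant, at any dynamic range.

**Notations.** We write $\bar\Phi$ for the standard normal upper tail and $\mathcal G(n,p)$ for the Erdős–Rényi graph, identified with its adjacency matrix. The letters $c,C$ denote positive absolute constants that may change between lines. The constants in $O(\cdot)$ are absolute. The diameter of a set of players is the largest skill difference in it.

## 2 Related Work

**Entrywise estimation in the BTL model.** Simons and Yao (1999) and Han et al. (2020) proved uniform consistency of maximum likelihood when the range of the skills grows slowly. Chen et al. (2019) obtained optimal entrywise rates for a bounded range, and Gao, Shen and Zhang (2023) obtained normal approximations. Recent work treats general and semi-random graphs (Han, Luo and Xu, 2026; Lee, Makur and Singh, 2026; Yang and Ma, 2026); see also the survey of Fang et al. (2026). These works estimate the skill vector, which can be impossible in our setting. Our Lemma C.2 adapts the leave-one-out argument of Chen et al. (2019).

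**Full and top-$K$ ranking.** The closest work is Chen, Gao and Zhang (2022a), from which we take the idea of fitting the model within groups of similar players. They obtain the order of the risk at low signal and its exponent at high signal, for evenly spaced skills. Chen, Gao and Zhang (2022b) found the sharp minimax threshold for top-$K$ identification with a bounded range.

**Counting methods.** Ranking by wins is optimal in a BTL round robin (Bühlmann and Huber, 1963). Shah and Wainwright (2018) proved worst-case guarantees for it on random graphs. Our first stage is a variance-adaptive form of the multistage sorting of Mao, Weed and Rigollet (2018). We also use the difference estimator of survey sampling (Cassel, Särndal and Wretman, 1976), the pooled odds ratio of Mantel and Haenszel (1959), and the balance identity behind Rank Centrality (Negahban, Oh and Shah, 2017).

## 3 Preliminaries

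There are $n\ge2$ players with skills $\theta\in\mathbb R^n$. The comparison graph is $A\sim\mathcal G(n,p)$, with $p$ known. Let $Y_{ik}=1-Y_{ki}$ be the fraction of $L\ge1$ independent games that $i$ wins against $k$. We draw these games for all pairs, independently of each other and of $A$. The learner sees them only on the edges of $A$. Put

$$w_{ik}=\sigma'(\theta_i-\theta_k)=P_{ik}P_{ki},\qquad B_i=\sum_{k=1}^nP_{ik}.$$

The *Borda score* $B_i$ orders the players exactly as $\theta_i$ does.

In the ranking problem, skills $\theta_1>\dots>\theta_n$ are assigned to the players by an unknown permutation. The Kendall's tau loss of a ranking is its number of inverted pairs divided by $n$. Let $\mathcal R(\theta)$ be the infimum, over all ranking rules, of the largest expected loss over permutations. These rules may know the values $\theta_1,\dots,\theta_n$. Our algorithm does not.

Fix large absolute constants $C_0$ and then $C_1$, followed by a small absolute constant $\epsilon_0$. For an accuracy $\epsilon\in(0,\epsilon_0]$ and a confidence $\delta\in(0,1/2]$, set

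$$\lambda=\log\frac n\delta,\qquad d_*=\frac{C_1\lambda}{p\epsilon^4}.$$

We call player $i$ *dense* if $d_i\ge d_*$. The following assumption is used only in Corollary 5.4.

**Assumption 3.1.** As $n\to\infty$, we have $p\min_id_i/\log n\to\infty$.

**Example 3.2.** For evenly spaced skills with $\beta\le1$, we have $d_i\asymp\min\{n,1/\beta\}$. Assumption 3.1 is then the sparsity condition of Chen, Gao and Zhang (2022a). More generally, it holds if every player expects to meet $\omega(\log n)$ opponents within skill distance one. Such groups can have very different sizes and lie arbitrarily far apart.

Formula (1.1) needs some condition of this kind. If $p=1$ and equal gaps tend to infinity, the games reveal the ranking, although every term of (1.1) tends to one. It also needs an additive error when $p<1$: however large $L$ is, two given players play no games with probability $(1-p)^{2n-3}$.

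## 4 Methodology

`SC-Borda` is a stratified and calibrated Borda count. It builds a pilot estimate $Q$ of the matrix $P$ from a small share of the edges, then corrects the row sums of $Q$. Its parameters are

$$q=\epsilon p,\qquad \ell=\frac\lambda q,\qquad b=\Big\lceil\frac{C_0\ell}{\epsilon^3}\Big\rceil,\qquad \mu=qb,\qquad \tau=\frac{\epsilon^3}L,\qquad m=\lceil\log_2n\rceil .$$

We use independent Erdős–Rényi subgraphs of $A$: a graph $A^{(r)}$ of density $q2^{-r}$ for each $r\le m$, a graph $A^\circ$ of density $q$, and a graph $A'$ of density $p'=(1-2\epsilon)p$. These densities sum to at most $p$. To generate the graphs, add a dummy graph that makes the density of the union exactly $p$, and sample them all conditionally on their union being $A$. They may overlap, and they are independent of $Y$.

For a reference set $R\subseteq[n]$, a matrix $Q$ and a graph $G$ of density $\gamma$, the *difference estimator* is

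$$\mathsf D_i(R,Q,G)=\sum_{k\in R}\Big[Q_{ik}+\frac{G_{ik}}\gamma(Y_{ik}-Q_{ik})\Big],\qquad i\in[n],$$

where $G_{ii}=0$ and $Y_{ii}=1/2$.

**Coarse scores.** For $S\in\mathbb R^n$, let $\operatorname{ord}(S)_{ik}$ be $1$, $1/2$ or $0$ according as $S_i>S_k$, $S_i=S_k$ or $S_i<S_k$. The routine $\textsf{Coarse}(R)$ starts from $S=0$ and sets

$$S\leftarrow\mathsf D(R,\operatorname{ord}(S),A^{(r)})\qquad\text{for }r=m,m-1,\dots,1.$$

It reads only pairs with an endpoint in $R$.

**Strata.** Sort $[n]\setminus R$ by $\textsf{Coarse}(R)$ and cut the list into consecutive *strata* of size $b$, discarding the remainder. Accept a stratum $H$ if $A^\circ$ is connected on $H$ and

$$\Big|\frac1\mu\sum_{g\in H}A^\circ_{hg}\big(Y_{hg}-\tfrac12\big)\Big|\le\frac1{20}\qquad\text{for all }h\in H.\tag{4.1}$$

Let $\bar\sigma$ equal $\sigma$ on $[-1,1]$ and continue affinely with slope $\sigma'(1)$ outside. Its slopes lie in $[1/6,1/4]$. Calibrate each accepted stratum by solving

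$$\sum_{g\in H}A^\circ_{hg}\big(\bar\sigma(x_h-x_g)-Y_{hg}\big)=0\quad(h\in H),\qquad\sum_{h\in H}x_h=0.\tag{4.2}$$

This is the optimality condition of a strongly convex problem on the sum-zero subspace.

**Pooling.** For distinct $i,k\notin R$, let $\mathcal H_{ik}$ be the set of accepted strata that contain neither player. Define

$$U_j^H=\sum_{h\in H}A^\circ_{jh}Y_{jh}e^{x_h},\qquad V_j^H=\sum_{h\in H}A^\circ_{jh}Y_{hj},\qquad N_{ik}=\frac1\mu\sum_{H\in\mathcal H_{ik}}U_i^HV_k^H.\tag{4.3}$$

**Algorithm 1 (`SC-Borda`).**

1. Assign the players independently and uniformly to classes $R_1,R_2,R_3$. For each class, form, test and calibrate the strata with that class as reference set.
2. Set $Q=\operatorname{ord}(\textsf{Coarse}([n]))$.
3. For each $i\ne k$, compute $N_{ik}$ and $N_{ki}$ using the first class that contains neither player. If $N_{ik}+N_{ki}\ge\mu$, replace $Q_{ik}$ by $N_{ik}/(N_{ik}+N_{ki})$, rounded to $0$ if it is at most $\tau$ and to $1$ if it is at least $1-\tau$.
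4. Return $\hat B=\mathsf D([n],Q,A')$ and rank the players by it.

The algorithm runs in polynomial time. The proofs are unchanged if (4.2) is solved only to entrywise accuracy $\sqrt{\lambda/(\mu L)}$.

## 5 Main Results

### 5.1 Entrywise Error of `SC-Borda`

**Theorem 5.1.** For every $\theta\in\mathbb R^n$, with probability at least $1-\delta$,

$$|\hat B_i-B_i|\le C\sqrt{\ell(d_i+\ell)}\qquad\text{for all }i.\tag{5.1}$$

If $d_i\ge d_*/2$, then for either sign and every $z\ge0$,

$$\mathbb P\Big(\pm(\hat B_i-B_i)\ge z\sqrt{d_i/(pL)}\Big)\le\bar\Phi(z)^{1-C\epsilon}+\delta .$$

The variance $d_i/(pL)$ is the Cramér–Rao bound for $B_i$. Indeed, the Fisher information matrix is $pL$ times the Laplacian with weights $w_{ik}$, and the gradient of $B_i$ is row $i$ of that Laplacian.

### 5.2 Minimax Risk of Full Ranking

Define the signal of a pair by

$$z_{ij}=\tfrac12|\theta_i-\theta_j|\sqrt{pL(d_i+d_j)}.$$

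**Theorem 5.2.** Let $\theta_i>\theta_j$, and suppose at least one of $i,j$ is dense.

(a) `SC-Borda` satisfies $\mathbb P(\hat B_i\le\hat B_j)\le\bar\Phi(z_{ij})^{1-C\epsilon}+\delta$.

(b) If the skills are assigned by a uniformly random permutation, every ranking rule inverts the holders of $\theta_i$ and $\theta_j$ with probability at least $\bar\Phi(z_{ij})^{1+C\epsilon}-\delta$.

**Corollary 5.3.** Let $\mathcal D$ be the set of pairs $i<j$ with a dense member, and let $n_0$ be the number of players that are not dense. Then

$$\frac1n\sum_{\mathcal D}\bar\Phi(z_{ij})^{1+C\epsilon}-n\delta\ \le\ \mathcal R(\theta)\ \le\ \frac1n\sum_{\mathcal D}\bar\Phi(z_{ij})^{1-C\epsilon}+\frac{Cn_0d_*}n+n\delta,$$

and `SC-Borda` attains the upper bound.

**Corollary 5.4.** Suppose Assumption 3.1 holds, and put $\tilde z_{ij}=|\theta_i-\theta_j|\sqrt{pL/(1/d_i+1/d_j)}$. For every fixed $\alpha>0$, there is a sequence $\eta_n\to0$ such that

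$$\frac1n\sum_{i<j}\bar\Phi(\tilde z_{ij})^{1+\eta_n}-n^{-\alpha}\le\mathcal R(\theta)\le\frac1n\sum_{i<j}\bar\Phi(\tilde z_{ij})^{1-\eta_n}+n^{-\alpha}.$$

If moreover $\theta_i=-\beta i$, $n\beta\to\infty$ and $pL\beta\to0$, then $\mathcal R(\theta)=(1+o(1))/\sqrt{\pi pL\beta}$.

Since $\bar\Phi(z)\asymp e^{-z^2/2}/(1+z)$, this is the conjectured formula (1.1) with the prefactor of each term made explicit.

### 5.3 Threshold for Top-$K$ Identification

For $1\le K<n$, put $d=\max\{d_K,d_{K+1}\}$ and

$$\Psi_\eta=\min_{t\in[\theta_{K+1},\theta_K]}\ \sum_{i=1}^n\exp\Big(-\frac{1+\eta}2\,pLd\,(\theta_i-t)^2\Big).$$

**Theorem 5.5.** Suppose $d\ge d_*$.

(a) The $K$ highest scores of `SC-Borda` fail to be the top $K$ players with probability at most $\Psi_{-C\epsilon}+2n\delta$.

(b) Under a uniformly random permutation, every rule fails with probability at least $c_\epsilon\min\{1,\Psi_{C\epsilon}\}^2-\delta$, where $c_\epsilon>0$ depends only on $\epsilon$.

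Suppose $pd/\log n\to\infty$ and take $\delta=n^{-2}$. Identification with probability tending to one is then possible if $\Psi_{-\eta}\to0$ for some fixed $\eta>0$. It is impossible if $\Psi_\eta\not\to0$ for some fixed $\eta>0$.

## 6 Proof Overview

**Intuition.** The error of the difference estimator has two parts. The first comes from the game outcomes and has variance $d_i/(p'L)$, which is nearly optimal. The second comes from the draw of opponents and has variance at most $\sum_k(Q_{ik}-P_{ik})^2/p'$. It is negligible once

$$(Q_{ik}-P_{ik})^2\ll w_{ik}/L=\operatorname{Var}(Y_{ik}).$$

So each entry of the pilot need only be somewhat more accurate than one observed edge.

**Key Technique I: Self-Bounding Coarse Scores.** A correctly ordered pair contributes at most $w_{ik}$ to the squared error of $\operatorname{ord}(S)$. The number of wrongly ordered pairs is bounded by the score error and the local curvature. Each round therefore improves the next, until the error reaches order $\sqrt{\ell(d_i+\ell)}$. This is enough to form strata of small diameter wherever the skills are crowded.

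**Key Technique II: Pooling Unaligned Strata.** The offset between two strata may be impossible to estimate. However, the identity $P_{jh}e^{\theta_h}=P_{hj}e^{\theta_j}$ makes the location of $H$ cancel between $U_i^HV_k^H$ and $U_k^HV_i^H$. Every stratum thus estimates the same odds $e^{\theta_i-\theta_k}$. Pooling collects a constant fraction of $d_i$, even when $d_i$ is spread over many distant strata.

## 7 Conclusion

We determined the minimax Kendall's tau risk and the top-$K$ threshold for general BTL skill profiles. One algorithm attains both without estimating the skill vector.

**Limitations.** For pairs with no dense member we prove only the upper bound in Corollary 5.3. We assume that $p$ is known, and we have not optimized the constants or the power of $\epsilon$. We do not know whether maximum likelihood has the same guarantees.

## A Additional Notations

Put $F_R(t)=\sum_{k\in R}\sigma(t-\theta_k)$ and $F=F_{[n]}$. Then $B_i=F(\theta_i)$ and $d_i=F'(\theta_i)-1/4$. We use

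$$\sigma'(t)\le e^{-|t|},\qquad\sigma'(t)\le\min\{\sigma(t),\sigma(-t)\}\le2\sigma'(t).\tag{A.1}$$

Both $\log\sigma$ and $\log\sigma'$ are $1$-Lipschitz. The latter is the self-concordance property of Bach (2010), and it gives

$$F_R'(t)\le e^{|t-s|}F_R'(s),\qquad|F_R(t)-F_R(s)|\ge(1-e^{-|t-s|})\max\{F_R'(t),F_R'(s)\}.\tag{A.2}$$

The normal hazard rate at $z$ is at most $1+|z|$, and $\log(1/\bar\Phi(z))\asymp(1+z)^2$ for $z\ge0$. Hence, for $z\ge0$,

$$\bar\Phi\big(z+O(\epsilon(1+z))\big)\,e^{O(\epsilon(1+z)^2)}=\bar\Phi(z)^{1+O(\epsilon)}.\tag{A.3}$$

"With high probability" refers to an intersection of $O(n^2)$ concentration events, each failing with probability at most $e^{-C'\lambda}$. We take the absolute constant $C'$ so large that all these events hold together with probability at least $1-\delta/2$.

## B Proof of Main Results

We need four lemmas, which are proved in Appendix C.

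**Lemma B.1.** Fix $R$. Let $Q$ be a random matrix with entries in $[0,1]$ and diagonal $1/2$. Let $G\sim\mathcal G(n,\gamma)$ be independent of $(Y,Q)$. Then $\mathsf D_i(R,Q,G)-F_R(\theta_i)=X_i+Z_i$, where

$$X_i=\frac1\gamma\sum_{k\in R\setminus\{i\}}G_{ik}(Y_{ik}-P_{ik}),\qquad Z_i=\frac1\gamma\sum_{k\in R\setminus\{i\}}(G_{ik}-\gamma)(P_{ik}-Q_{ik}).$$

With high probability, for all $i$,

$$|X_i+Z_i|^2\le\frac{C\lambda}\gamma\Big(F_R'(\theta_i)+\sum_{k\in R}(Q_{ik}-P_{ik})^2+\frac\lambda\gamma\Big).$$

**Lemma B.2.** Suppose $|S_i-F_R(\theta_i)|\le F_R'(\theta_i)/8+a$ for all $i$, where $a\ge0$. Then, for each $i$, at most $6F_R'(\theta_i)+36a$ players $k\in R$ satisfy $(S_i-S_k)(\theta_i-\theta_k)\le0$. Moreover,

$$\sum_{k\in R}(\operatorname{ord}(S)_{ik}-P_{ik})^2\le7F_R'(\theta_i)+36a.$$

**Lemma B.3.** With high probability, the pilot in Algorithm 1 satisfies:

(a) $\sum_k(Q_{ik}-P_{ik})^2\le C(d_i+\ell)$ for all $i$;

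(b) $(Q_{ik}-P_{ik})^2\le5\tau w_{ik}$ for all $k$ and all $i$ with $d_i\ge d_*/2$.

**Lemma B.4.** Let $(W,v)$ be either

$$\Big(\pm(\hat B_i-B_i),\ \frac{d_i}{p'L}\Big)\qquad\text{or}\qquad\Big((\hat B_j-B_j)-(\hat B_i-B_i),\ \frac{d_i+d_j+2w_{ij}}{p'L}\Big),$$

where $i\ne j$ and each $d_i,d_j$ that appears is at least $d_*/2$. Then $\mathbb P(W\ge z\sqrt v)\le\bar\Phi(z)^{1-C\epsilon}+\delta$ for all $z\ge0$.

### B.1 Proof of Theorem 5.1

The graph $A'$ is independent of $(Y,Q)$, and $\lambda/p'\le\ell$. So Lemmas B.1 and B.3(a) give (5.1). The tail bound follows from Lemma B.4 and (A.3). ∎

We record a consequence. On the event (5.1),

$$|\theta_i-t|\ge\epsilon\ \text{ and }\ \max\{F'(\theta_i),F'(t)\}\ge\frac{d_*}2\quad\Longrightarrow\quad|\hat B_i-B_i|<\frac12|B_i-F(t)|.\tag{B.1}$$

Indeed, call the maximum $D$. Then $|B_i-F(t)|\ge\epsilon D/2$ by (A.2). Since $\ell\le2\epsilon^3D/C_1$, the error is at most $C\sqrt{\ell D}<\epsilon D/4$.

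### B.2 Proof of Theorem 5.2

Write $\Delta=\theta_i-\theta_j$, $z=z_{ij}$ and $d=\max\{d_i,d_j\}\ge d_*$.

**Upper bound.** If $\Delta\ge\epsilon$, apply (B.1) to each player, with $t$ the other's skill. It gives $\hat B_i>\hat B_j$ with probability at least $1-\delta$.

If $\Delta<\epsilon$, then (A.2) shows that $d_i$, $d_j$ and $(B_i-B_j)/\Delta$ all equal $d(1+O(\epsilon))$. For the second pair $(W,v)$ in Lemma B.4, the event $\hat B_i\le\hat B_j$ reads

$$W\ge B_i-B_j=z(1+O(\epsilon))\sqrt v.$$

That lemma and (A.3) prove (a).

**Lower bound.** We may assume $z\le\sqrt{2\lambda}$, since otherwise $\bar\Phi(z)\le\delta$. Then $L\Delta^2\le8\lambda/(pd_*)\le\epsilon^4$.

Reveal the permutation up to the swap of $\theta_i$ and $\theta_j$. A ranking then defines a test between two equally likely laws $\mathbb P_0$ and $\mathbb P_1$. Let $\Lambda=\log(d\mathbb P_0/d\mathbb P_1)$. Exchanging the two labels exchanges the laws, so every test has error at least

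$$\tfrac12\mathbb P_0(\Lambda<0)+\tfrac12\mathbb P_1(\Lambda>0)=\mathbb P_0(\Lambda<0).$$

For $k\notin\{i,j\}$, the swap lowers the logits of the pairs $e=(i,k)$, $(j,k)$ and $(i,j)$ by $\Delta_e=\Delta$, $-\Delta$ and $2\Delta$ respectively. Thus

$$\Lambda=\sum_eA_eL\big[\Delta_e(Y_e-P_e)+\kappa_e\big],$$

where $\kappa_e$ is the Kullback–Leibler divergence for one game. Taylor's theorem gives $\kappa_e=\frac12\Delta_e^2w_e(1+O(\epsilon))$. Put

$$V=pL\sum_e\Delta_e^2w_e=pL\Delta^2(d_i+d_j+2w_{ij})=4z^2(1+O(\epsilon)).$$

Then

$$\mathbb E_0\Lambda=\tfrac12V(1+O(\epsilon)),\qquad\operatorname{Var}_0\Lambda=V+p(1-p)\sum_e(L\kappa_e)^2=V(1+O(\epsilon)).$$

The centered summands are $A_eL\Delta_e(Y_e-P_e)+(A_e-p)L\kappa_e$. Use Lemma D.3 and $L\kappa_e\le\sqrt{Lw_e}\,|\Delta_e|$. For $r\ge3$, the $r$th absolute moment of a summand is at most

$$r!\,(C\sqrt L\Delta)^{r-2}\,pL\Delta_e^2w_e,$$

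and its variance is at least $pL\Delta_e^2w_e$. So Lemma D.2 applies to $\mathbb E_0\Lambda-\Lambda$ with $\zeta=C/\sqrt{pd}\le C\epsilon^2/\sqrt\lambda$, at the level $z(1+O(\epsilon))$. By (A.3), $\mathbb P_0(\Lambda<0)=\bar\Phi(z)^{1+O(\epsilon)}$. ∎

### B.3 Proof of Corollaries 5.3 and 5.4

Sum Theorem 5.2 over $\mathcal D$, noting that the maximum over permutations is at least the average. For the other pairs, (5.1) lets us apply Lemma B.2 with $R=[n]$, $S=\hat B$ and $a=C\ell$. On that event, each player who is not dense belongs to at most $Cd_*$ inverted pairs. This proves Corollary 5.3.

Under Assumption 3.1, take $\delta=n^{-\alpha-2}$ and $\epsilon=(C_1\lambda/(p\min_id_i))^{1/4}\to0$. Then all players are dense.

- If $|\theta_i-\theta_j|<\epsilon$, then $\tilde z_{ij}=z_{ij}(1+O(\epsilon))$, and (A.3) applies.
- Otherwise $z_{ij}^2\ge\tilde z_{ij}^2\ge C_1\lambda/2$, and the term is at most $\delta$ with either signal.

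This proves the first claim of Corollary 5.4.

Now let $\theta_i=-\beta i$. Comparison with $\int\sigma'=1$ gives $\beta d_i\in[1/4,1]$ for large $n$. It also gives $\beta d_i\to1$ uniformly over indices at distance at least $\sqrt{n/\beta}=o(n)$ from both ends. Put $h=\sqrt{pL\beta/2}$, so that $h\to0$ and $nh\to\infty$. Then $\tilde z_{ij}\ge h|i-j|/2$ for all pairs, and $\tilde z_{ij}=(1+o(1))h|i-j|$ away from the ends. Dominated convergence yields

$$h\,\mathcal R(\theta)\to\int_0^\infty\bar\Phi(z)\,dz=\frac1{\sqrt{2\pi}}.\qquad∎$$

### B.4 Proof of Theorem 5.5

For $t\in[\theta_{K+1},\theta_K]$, write $y_i=|\theta_i-t|\sqrt{pLd}$.

**Upper bound.** The algorithm succeeds if every $\hat B_i$ lies strictly on the correct side of $F(t)$. If $\theta_K-\theta_{K+1}\ge2\epsilon$, choose $t$ at distance $\epsilon$ from a dense endpoint. Then (B.1) applies to every player.

Otherwise choose the $t$ that attains $\Psi_{-C\epsilon}$. We have $F'(t)=d(1+O(\epsilon))$, so (B.1) handles the players with $|\theta_i-t|\ge\epsilon$. For each other player, $d_i=d(1+O(\epsilon))$ and $|B_i-F(t)|=|\theta_i-t|\,d(1+O(\epsilon))$. By Theorem 5.1, such a player fails to be on the correct side with probability at most $e^{-(1-C\epsilon)y_i^2/2}+\delta$. A union bound proves (a).

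**Lower bound.** Let $\eta=C\epsilon$, with $C$ fixed in (B.2) below, and put $\omega=\min\{1,\Psi_\eta/2\}$. We may assume $\omega>2\delta$, since otherwise the claim is trivial for small $c_\epsilon$.

*Step 1: Choosing the uncertain players.* Split the sum defining $\Psi_\eta$ into $\Psi^+(t)$, over $i\le K$, and $\Psi^-(t)$, over $i>K$. We have $\Psi^+(\theta_K)\ge1$ and $\Psi^-(\theta_{K+1})\ge1$. By continuity, some $t$ satisfies

$$\min\{1,\Psi^+(t)\}=\min\{1,\Psi^-(t)\}\ge\omega.$$

Call $i$ *near* if $y_i\le\sqrt{2\lambda}$. The other terms total at most $\delta$, so the near terms total at least $\omega/2$ on each side. Near skills lie within $\epsilon$ of $t$, and they include $\theta_K$ and $\theta_{K+1}$. Hence $F'(t)=d(1+O(\epsilon))$, and at most $5d$ indices are near.

On each side, keep the fraction $\epsilon$ of near indices closest to $t$, rounding up. The resulting set $T$ has $|T|\le6\epsilon d$, and its terms total at least $\epsilon\omega/2$ on each side.

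*Step 2: Making their data independent.* Reveal the holders of all skills outside $T$. Give each remaining player a *record* with two parts: its edges and games against the revealed players, and $M=L\lceil12\epsilon pd\rceil$ independent exponential variables of rate $e^{s}$, where $s$ is its skill.

A game inside $T$ can be simulated by comparing two unused exponentials, the smaller one winning. Games among revealed players can be simulated directly. With probability at least $1-\delta$, all degrees inside $T$ are at most $12\epsilon pd$, so the exponentials do not run out. At a cost of $\delta$, it therefore suffices to consider rules that see the records. Given the skills, the records are independent, with laws $\mathsf M_s$ from a common family.

*Step 3: Erasing records.* The log-likelihood $g(s)$ of a record satisfies

$$-g''(s)=L\sum_{k\notin T}A_k\,\sigma'(s-\theta_k)+e^sE,$$

where the $A_k$ are its edge indicators and $E$ is the sum of its exponentials. Thus $|g''(s)|\le e^{|s-t|}|g''(t)|$. Under $\mathsf M_t$,

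$$\mathbb Eg'(t)=0,\qquad\operatorname{Var}g'(t)=\mathbb E|g''(t)|\le(1+C\epsilon)pLd,\qquad\operatorname{Var}g''(t)\le CL^2pd.$$

By Chebyshev's inequality, the event

$$|g'(t)|\le3\sqrt{pLd},\qquad|g''(t)|\le(1+C\epsilon)pLd$$

has probability at least $1/2$. Let $\nu$ be $\mathsf M_t$ conditioned on it. Taylor's theorem and $3y\le\epsilon y^2/2+5/\epsilon$ give, for $i\in T$ and a suitable absolute $C$,

$$\mathsf M_{\theta_i}\ge\pi_i\nu,\qquad\pi_i=\tfrac12e^{-5/\epsilon}\,e^{-(1+C\epsilon)y_i^2/2}.\tag{B.2}$$

We can therefore generate the records so that the holder of $\theta_i$ is *erased* independently with probability $\pi_i$, in which case its record is drawn from $\nu$. Both sides contain an erased player with probability at least $c_\epsilon\omega^2$.

Now reveal the erased players and the skills of everyone else. The remaining assignment is uniform. When both sides contain an erased player, at least two top sets are equally likely, so any rule fails with conditional probability at least $1/2$. This proves (b). ∎

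## C Proof of Lemmas in Appendix B

### C.1 Proof of Lemma B.1

The identity follows by expanding the estimator. The summands of $X_i$ are independent, centered and bounded by $1/\gamma$. Their total variance is at most $F_R'(\theta_i)/\gamma$. Given $Q$, the same holds for $Z_i$, with total variance at most $\sum_{k\in R}(Q_{ik}-P_{ik})^2/\gamma$. Apply Lemma D.1(a) to each sum separately. No independence between $Q$ and $Y$ is needed. ∎

### C.2 Proof of Lemma B.2

Write $D_i=F_R'(\theta_i)$. Call $k\in R$ *unresolved* if $(S_i-S_k)(\theta_i-\theta_k)\le0$. Since $\sigma'(1)>1/6$, at most $6D_i$ members of $R$ lie within distance one of $\theta_i$.

For an unresolved $k$ at larger distance, put $f_k=|F_R(\theta_i)-F_R(\theta_k)|$. By (A.2), $f_k\ge\max\{D_i,D_k\}/2$. Hence

$$f_k\le(D_i+D_k)/8+2a\le f_k/2+2a,$$

so $f_k\le4a$.

Consider such players above $\theta_i$, and let $k^*$ be the strongest. Each of them contributes at least $\sigma(0)-\sigma(-1)>0.23$ to the sum $F_R(\theta_{k^*})-F_R(\theta_i)\le4a$. So there are at most $18a$ of them. The same holds below $\theta_i$, which proves the count.

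An unresolved player contributes at most $1$ to the squared error. By (A.1), any other player contributes at most $4w_{ik}^2\le w_{ik}$. ∎

### C.3 Proof of Lemma B.3

We first analyze the coarse scores, the calibration and the strata.

**Lemma C.1.** For fixed $R$, with high probability, $S=\textsf{Coarse}(R)$ satisfies

$$|S_i-F_R(\theta_i)|\le C\sqrt{\ell(F_R'(\theta_i)+\ell)}\qquad\text{for all }i\in[n].$$

*Proof.* Write $D_i=F_R'(\theta_i)$. Suppose all errors before round $r$ are at most $D_i/8+a$. The graph $A^{(r)}$ is independent of $Y$ and of the earlier rounds. By Lemmas B.1 and B.2, the errors after the round are at most

$$C\sqrt{2^r\ell\,(D_i+a+2^r\ell)}\le D_i/8+a/4+C_22^r\ell,\tag{C.1}$$

for an absolute constant $C_2\ge1$.

Set $a_r=2C_22^r\ell$, so that $a_{r+1}/4+C_22^r\ell=a_r$. The initial errors are at most $n\le a_{m+1}$. By induction, the errors after round $r$ are at most $D_i/8+a_r$. The left side of (C.1), with $r=1$ and $a=a_2$, gives the claim. ∎

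**Lemma C.2.** Fix a set $H$ of $b$ players with diameter at most one and mean skill $\bar\theta_H$. With high probability, the solution of (4.2) satisfies

$$\max_{h\in H}|x_h-(\theta_h-\bar\theta_H)|\le C\rho,\qquad\rho=\sqrt{\lambda/(\mu L)}.$$

*Proof.* Shift the skills so that $\bar\theta_H=0$. For $J\subseteq H$, define

$$\Gamma^J(y)_h=\sum_{g\in J}A^\circ_{hg}\big(\bar\sigma(y_h-y_g)-Y_{hg}\big),\qquad h\in J.$$

The coordinates of $\Gamma^J(y)$ sum to zero. Recall that $\mu\ge C_0\lambda$. By Lemma D.1, the following hold with high probability for $J=H$ and for every $J=H\setminus\{h\}$:

- all degrees in $J$ lie in $[\mu/2,2\mu]$, and the Laplacian on $J$ has spectral gap at least $\mu/2$;
- $\|\Gamma^J(\theta)\|_\infty\le C\mu\rho$;
- $|Y_{gg'}-P_{gg'}|\le C\sqrt\mu\,\rho$ for all pairs in $H$.

Let $\|\cdot\|_\circ$ be the Euclidean norm after centering on $J$. Since $\bar\sigma'\ge1/6$, we have $\langle\Gamma^J(y)-\Gamma^J(y'),y-y'\rangle\ge\frac\mu{12}\|y-y'\|_\circ^2$. Therefore

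$$\|y-y'\|_\circ\le\frac{12}\mu\|\Gamma^J(y)-\Gamma^J(y')\|_2.\tag{C.2}$$

Put $u=x-\theta$ and $M=\|u\|_\infty$. Fix $h$, and let $J=H\setminus\{h\}$. Let $v$ be the centered solution of $\Gamma^J(\theta+v)=0$, with $v=0$ if $J$ is disconnected. It is independent of the edges at $h$. By (C.2), $\|v\|_2\le C\sqrt b\,\rho$.

Since $\Gamma^H(x)=0$, each $g\in J$ satisfies

$$|\Gamma^J(x)_g|=A^\circ_{gh}\,|\bar\sigma(x_g-x_h)-Y_{gh}|\le A^\circ_{gh}\big(M/2+C\sqrt\mu\,\rho\big).$$

A second use of (C.2) gives

$$u|_J=v+\bar u\mathbf 1+\xi,\qquad|\bar u|=\frac{|u_h|}{b-1}\le\frac{2M}b,\qquad\|\xi\|_2\le C\Big(\frac M{\sqrt\mu}+\rho\Big).$$

In particular $\|v\|_\infty\le C(M+\rho)$. Lemma D.1(a), applied conditionally on $v$, yields

$$\sum_gA^\circ_{hg}|v_g|\le2q\|v\|_1+C\lambda\|v\|_\infty\le C(\mu\rho+\lambda M).$$

The contributions of $\bar u\mathbf 1$ and $\xi$ to $\sum_gA^\circ_{hg}|u_g|$ are at most $4M$ and $\sqrt{2\mu}\|\xi\|_2$. So this sum is also at most $C(\mu\rho+\lambda M)$.

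Finally, equation $h$ of (4.2) reads

$$\Gamma^H(\theta)_h+\sum_gA^\circ_{hg}a_g(u_h-u_g)=0,\qquad a_g\in[1/6,1/4].$$

Thus $|u_h|\le C\rho+C\lambda M/\mu$. Maximize over $h$ and absorb the last term, using $\mu\ge C_0\lambda$. ∎

Now fix one of the three classes and call it $R$. Given $R$, the strata depend only on the graphs $A^{(r)}$ and on games with an endpoint in $R$. They are therefore independent of $A^\circ$ and of all games inside $[n]\setminus R$. Once we condition on the strata, Lemma C.2 applies to each stratum of diameter at most one.

**Lemma C.3.** With high probability, every accepted stratum has diameter at most one, and for all distinct $i,k\notin R$,

$$\sum_{H\in\mathcal H_{ik}}\sum_{h\in H}w_{ih}\ge\frac{d_i-Cb}5.$$

*Proof.* With high probability, $A^\circ$ is connected on every stratum, and each statistic in (4.1) is within $1/40$ of its mean $b^{-1}\sum_{g\in H}(P_{hg}-1/2)$. Every stratum of diameter at most $1/10$ is then accepted.

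In a stratum of diameter $D$, the means of the strongest and weakest players differ by at least $\sigma(D)-1/2$. This holds because $\sigma(t)+\sigma(D-t)-1$ is concave on $[0,D]$. Acceptance therefore forces $\sigma(D)-1/2\le3/20$, so $D<1$.

Partition $\mathbb R$ into cells of length $1/40$. Call a cell *crowded* if it contains at least $20b$ skills. With high probability, every crowded cell has at least a quarter of its players in $R$ and at least half outside $R$. A player $h$ in such a cell then has $F_R'(\theta_h)\ge b$.

Let $|\theta_j-\theta_h|\ge1/40$, and put $D'=\max\{F_R'(\theta_h),F_R'(\theta_j)\}\ge C_0\ell$. By (A.2), $|F_R(\theta_j)-F_R(\theta_h)|\ge D'/41$. By Lemma C.1, the two coarse errors total at most $C\sqrt{\ell D'}<D'/41$. So $j$ and $h$ are ordered correctly.

Take the shortest segment of the sorted list that contains all players of a crowded cell outside $R$. It contains only skills within $1/40$ of the cell. Every stratum inside the segment thus has diameter at most $3/40$ and is accepted. We lose at most $2b$ players at the ends of the segment, and at most $2b$ in the strata of $i$ and $k$. Hence $\mathcal H_{ik}$ covers at least a quarter of each crowded cell.

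Within a cell, the weights $w_{ih}$ differ by a factor at most $e^{1/40}$. By (A.1) and a geometric sum, the cells that are not crowded contribute at most $Cb$ to $d_i$. The bound follows. ∎

*Proof of Lemma B.3.* Fix $i\ne k$ and the class $R$ used for this pair. Condition on the strata, on $A^\circ$, and on the games inside strata. With high probability, Lemmas C.2 and C.3 hold, and $i$ and $k$ each have between $\mu/2$ and $2\mu$ neighbors in every stratum. In particular $|x_h|\le2$ on accepted strata. The games appearing in (4.3) remain independent, with their original laws.

**The pooled odds.** Let $u_j^H$, $v_j^H$ and $n_{ik}$ be the conditional means of the quantities in (4.3). Then $n_{ik}=\mu^{-1}\sum_Hu_i^Hv_k^H$. The identity $P_{jh}e^{\theta_h}=P_{hj}e^{\theta_j}$ and Lemma C.2 give

$$u_j^H=e^{\theta_j-\bar\theta_H+O(\rho)}\,v_j^H .$$

If $\mathcal H_{ik}$ is nonempty, it follows that

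$$n_{ik}/n_{ki}=e^{\theta_i-\theta_k+O(\rho)}.\tag{C.3}$$

Given the games of $k$, the variable $N_{ik}$ is a sum of independent terms in $[0,C/L]$, one for each game of $i$. Its conditional mean $\mu^{-1}\sum_Hu_i^HV_k^H$ is a sum of the same kind over the games of $k$. Two applications of Lemma D.1(b) give, with high probability,

$$\big|\sqrt{N_{ik}}-\sqrt{n_{ik}}\big|\le C\sqrt{\lambda/L},\tag{C.4}$$

and likewise for $N_{ki}$.

**Accuracy of a replaced entry.** Suppose $N_{ik}+N_{ki}\ge\mu$, and let $\check P=N_{ik}/(N_{ik}+N_{ki})$. For nonzero vectors,

$$\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le\frac{2\|y-y'\|}{\|y\|}.$$

Apply this to $y=(\sqrt{N_{ik}},\sqrt{N_{ki}})$ and $y'=(\sqrt{n_{ik}},\sqrt{n_{ki}})$. Then use (C.3), (C.4) and the fact that $\sqrt\sigma$ is $1$-Lipschitz. For large $C_0$ we obtain

$$\big|\sqrt{\check P}-\sqrt{P_{ik}}\big|\le C\rho\le\sqrt\tau/2 .$$

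By symmetry assume $P_{ik}\le1/2$, so $\check P$ is not rounded to $1$. If it is rounded to $0$, then $\sqrt{P_{ik}}\le\frac32\sqrt\tau$. Otherwise $\sqrt{P_{ik}}>\sqrt\tau/2$, so $\sqrt{\check P}\le2\sqrt{P_{ik}}$. In both cases $|Q_{ik}-P_{ik}|\le\frac32\sqrt{\tau P_{ik}}$, and hence

$$(Q_{ik}-P_{ik})^2\le5\tau w_{ik}.\tag{C.5}$$

By Lemmas C.1 and B.2 with $R=[n]$, the entries of row $i$ that are not replaced have total squared error at most $C(d_i+\ell)$. This proves (a).

**Every entry of a sufficiently dense row is replaced.** An accepted stratum has diameter at most one. So $u_j^H\ge c\mu P_{jh}$ and $v_j^H\ge c\mu P_{hj}$ for every $h\in H$. Since $P_{hk}+P_{kh}=1$,

$$P_{ih}P_{hk}+P_{kh}P_{hi}\ge\min\{P_{ih},P_{hi}\}\ge w_{ih}.$$

Averaging over $h\in H$ and applying Lemma C.3 gives

$$n_{ik}+n_{ki}\ge\frac{c\mu}b(d_i-Cb).$$

If $d_i\ge d_*/2$, then $d_i/b\ge C_1/(4C_0)$, so the right side is at least $4\mu$ for large $C_1$. Now (C.4) gives $N_{ik}+N_{ki}\ge\mu$, and (C.5) proves (b). ∎

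### C.4 Proof of Lemma B.4

At $z=2\sqrt\lambda$ we have $\bar\Phi(z)^{1-C\epsilon}\le e^{-\lambda}\le\delta/2$. By monotonicity, it suffices to prove the bound for $z\le2\sqrt\lambda$, with $\delta/2$ in place of $\delta$.

Use Lemma B.1 to write $W=X+Z$, where $X$ collects the terms $X_i,X_j$ and $Z$ collects $Z_i,Z_j$. The variable $X$ is a sum of independent centered terms indexed by unordered pairs, and its variance is $v$. By Lemma D.3, it satisfies Lemma D.2 with $\zeta=C/\sqrt{pd_*}\le C\epsilon^2/\sqrt\lambda$. Therefore, by (A.3),

$$\mathbb P\big(X\ge(z-2\epsilon(1+z))\sqrt v\big)\le\bar\Phi(z)^{1-C\epsilon}.$$

Next condition on a pilot $Q$ that satisfies Lemma B.3(b). Then $Z_i$ is a sum of independent centered terms with total variance at most $5\epsilon^3v$. Each term is bounded by $2\epsilon^{3/2}\sqrt{v/(p'd_i)}$. Since $1+z\le C\epsilon^2\sqrt{p'd_i}$, Lemma D.1(a) gives

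$$\mathbb P\big(|Z_i|>\epsilon(1+z)\sqrt v\ \big|\ Q\big)\le2e^{-c(1+z)^2/\epsilon}\le\epsilon\,\bar\Phi(z).$$

The same holds for $Z_j$ when it is present. Lemma B.3 fails with probability at most $\delta/2$. A union bound and (A.3) finish the proof. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Standard concentration bounds).**

(a) (Bernstein's inequality.) If $X$ is a sum of independent centered variables bounded in absolute value by $a$, with total variance at most $v$, then

$$\mathbb P(|X|\ge x)\le2\exp\Big(-\frac{x^2}{2v+2ax/3}\Big).$$

(b) Consequently, a sum $X$ of independent variables in $[0,a]$ satisfies $|\sqrt X-\sqrt{\mathbb EX}|\le C\sqrt{as}$ with probability at least $1-2e^{-s}$.

(c) (Matrix Chernoff; Tropp, 2012, Theorem 1.1.) The second smallest Laplacian eigenvalue of $\mathcal G(N,q)$ is at least $2qN/3$ with probability at least $1-Ne^{-qN/36}$.

**Lemma D.2 (Cramér-type bound; Saulis and Statulevičius, 1991, Lemma 2.3 and Theorem 3.1).** Let $X=\sum_eX_e$ be a finite sum of independent centered variables with variance $v>0$. Suppose that

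$$\mathbb E|X_e|^r\le r!\,(\zeta\sqrt v)^{r-2}\,\mathbb EX_e^2\qquad\text{for all }e\text{ and all integers }r\ge3.$$

If $z\ge-1$ and $\zeta(1+|z|)\le c$, then

$$\mathbb P(X>z\sqrt v)=\bar\Phi(z)\exp\big(O(\zeta(1+|z|)^3)\big),$$

and the same holds with a weak inequality. The case $z<0$ follows from the usual statement applied to $-X$.

**Lemma D.3.** If $LY\sim\operatorname{Bin}(L,P)$ and $w=P(1-P)$, then $W=\sqrt L(Y-P)$ satisfies $\mathbb E|W|^r\le r!\,C^{r-2}w$ for all integers $r\ge3$.

*Proof.* The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{\pm W}\le(1+w/L)^L\le1+2w$. Hence $\mathbb E\cosh W-1\le2w$, and so $\mathbb EW^r\le2w\,r!$ for even $r\ge2$. For odd $r$, use $2|W|^r\le W^{r-1}+W^{r+1}$. ∎
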